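# Wrong Answers of Max-product Come in Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-product for the max-weight independent set (MWIS) problem can have many fixed points, and their estimates need not solve the LP relaxation. We ask whether the set of fixed points nevertheless singles out the LP optimum, and show that it does so by a count. Identify fixed points that have the same beliefs. On every graph, for all weights outside finitely many hyperplanes, the LP optimum is the estimate of exactly one fixed point, and every other estimate occurs an even number of times.

For arbitrary weights we obtain an exact criterion. An estimate fails to solve the LP if and only if some fixed point with that estimate has a cluster of tight edges containing two independent cycles. Such a fixed point is unstable, and it yields an explicit improving direction.

Finally, we consider arbitrary finite graphical models with generic potentials. A max-product fixed point that shares its decoded assignment with no other fixed point gives the MAP assignment. At low temperature, an assignment solves the LP if and only if exactly one sum-product fixed point lies near it.

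## I. Introduction

In the MWIS problem each node of a graph carries a positive weight, and one seeks pairwise non-adjacent nodes of largest total weight. Sanghavi, Shah and Willsky [1] compared two approaches to it: the LP relaxation and max-product belief propagation. They showed that max-product solves the LP whenever it converges from uninformative messages. They also found other fixed points, which behave like optima for the wrong weights, and suggested that fixed points alone might not settle how the two methods compare.

In this paper we ask: *how many fixed points give the same answer?* It turns out that this number reveals whether the answer solves the LP. Two lines of earlier work motivate the question.

The first concerns what a fixed point guarantees. Weiss and Freeman [2] proved that its estimate cannot be improved on any set of nodes inducing disjoint trees and single loops; see also [3]. Global guarantees are known for convex and reweighted variants of the algorithm [4], [5], and for special LPs such as matching [6]. For ordinary max-product, the examples in [1] show that even a stable fixed point on a bipartite graph can be wrong. We show that a second fixed point always witnesses such a failure, when the weights are generic.

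The second concerns counting. Watanabe and Fukumizu [7], [8] used degree theory to prove that the indices of all sum-product fixed points add up to one. For binary pairwise models, Watanabe has recently counted the complex fixed points, proved finiteness, and computed the degree in each sector of message signs [9], [10]. The ordinary fixed points all lie in one sector, so these index formulas do not distinguish right answers from wrong ones. We borrow the use of degree from [7]. Our finding is that, at zero and low temperature, the single index equation splits into one equation for each answer.

### A. Our contributions

Section II gives definitions. In Section III we decompose a fixed point into clusters, and show that a cluster with two independent cycles certifies that the estimate is suboptimal.

In Section IV we prove the main theorem: for generic weights the LP optimum occurs once, and every other estimate occurs an even number of times. The LP need not be tight.

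In Section V we drop genericity. We characterize exactly which estimates solve the LP, and relate this to stability.

In Section VI we turn to general MAP estimation. A second max-product fixed point again witnesses every wrong assignment. Uniqueness at an integral LP optimum holds for low-temperature sum-product, but can fail for max-product. The exact count for MWIS therefore depends on the structure of that problem.

## II. Max-weight Independent Set, its LP Relaxation, and Max-product

Let $G=(V,E)$ be a finite simple graph without isolated nodes, with weights $w_i>0$. Write $N(i)$ for the neighbors of $i$, and $(t)_+=\max\{t,0\}$. The relaxation is

$$\mathsf{LP}:\quad \max\ w\cdot x\quad\text{subject to}\quad x\ge0,\quad x_i+x_j\le1\ \ (ij\in E).$$

Feasible points lie in $[0,1]^V$. An integral optimum is an MWIS.

Max-product, in the form derived in [1], is the iteration

$$\gamma^{t+1}_{i\to j}=\Big(w_i-\sum_{k\in N(i)\setminus j}\gamma^t_{k\to i}\Big)_+ .\tag{1}$$

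The *belief* of node $i$ is $b_i=w_i-\sum_{k\in N(i)}\gamma_{k\to i}$. Its *estimate* $y_i$ is $1$, $\frac12$ or $0$ according as $b_i$ is positive, zero or negative. The value $\frac12$ is the "?" of [1]. A *class* is the set of all fixed points with a given belief vector.

### Two standard facts

**Lemma 2.1** ([11], Theorem 64.7). *Every extreme point of $\mathsf{LP}$ lies in $\{0,\frac12,1\}^V$.*

Let $\Omega\subset\mathbb R^n$ be bounded and open. Let $f:\overline\Omega\to\mathbb R^n$ be continuous, with no zero on the boundary. We write $\deg(f,\Omega)$ for its Brouwer degree at $0$.

**Lemma 2.2** ([12], Chapters 1–2).

1. *If disjoint open subsets of $\Omega$ together contain all zeros, their degrees add up to $\deg(f,\Omega)$. If there are no zeros, the degree is $0$.*
2. *If $f$ is $C^1$ near each zero, with nonsingular Jacobian, the degree is the sum of the signs of the Jacobian determinants at the zeros.*
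3. *Let $W$ be bounded and relatively open in $[s_0,s_1]\times\mathbb R^n$, with slices $W_s$. If $(s,z)\mapsto f_s(z)$ is continuous on $\overline W$ and has no zero on the relative boundary, then $\deg(f_s,W_s)$ does not depend on $s$.*

## III. Fixed Points and their Clusters

For $s\in[0,1]$, consider the following system in $b\in\mathbb R^V$ and $\lambda\in\mathbb R^E$:

$$\lambda_{ij}\ge0,\qquad b_i+b_j\le0,\qquad \lambda_{ij}(b_i+b_j)=0\qquad(ij\in E),\tag{2}$$

$$w_i=b_i+\sum_{j\in N(i)}\big(\lambda_{ij}+s\,(b_j)_+\big)\qquad(i\in V).\tag{3}$$

The case $s=1$ describes max-product. Smaller values of $s$ will be used in Section IV.

**Lemma 3.1.** *The fixed points of (1) are exactly the vectors $\gamma_{i\to j}=(b_i)_++\lambda_{ij}$, where $(b,\lambda)$ solves (2)–(3) with $s=1$. The belief vector of such a fixed point is $b$.*

*Proof.* Put $p=\gamma_{i\to j}$ and $q=\gamma_{j\to i}$. The fixed-point equations on this edge are $p=(b_i+q)_+$ and $q=(b_j+p)_+$.

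If $b_i>0$, they say that $p=b_i+q$ and $q=(b_i+b_j+q)_+$. The second equation is (2) with $\lambda_{ij}=q$. The case $b_j>0$ is symmetric. If $b_i,b_j\le0$, they say that $p=q\ge0$, and that this common value is zero unless $b_i=b_j=0$. This is again (2). Finally, (3) is the definition of $b$. ∎

In particular, every class is a convex polytope.

Given a solution of (2)–(3), let $I$, $H$ and $O$ be the sets where $b$ is positive, zero and negative. By (2), each neighbor $j$ of a node $i\in I$ lies in $O$ and has $|b_j|\ge b_i$. So the estimate is feasible for $\mathsf{LP}$. Each $j\in O$ has a neighbor in $I$, since otherwise (3) would give $w_j=b_j<0$.

Call an edge *tight* if $b_i+b_j=0$. Such an edge joins $I$ to $O$ or lies inside $H$. A *cluster* is a connected component of the graph of tight edges on $I\cup O$; single nodes are allowed. For clusters $C$ and $D$, define:

- the *level* $\ell(C)>0$, the common value of $|b_i|$ on $C$;
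- $e(D,C)$, the number of edges of $G$ between $D\cap I$ and $C\cap O$;
- $\chi(C)=|C|-e(C,C)$, the number of nodes minus the number of tight edges;
- $\Delta(C)=w(C\cap I)-w(C\cap O)$.

Thus $\chi(C)=1$ for a tree, and $\chi(C)<0$ exactly when $C$ has at least two independent cycles. If $D\ne C$ and $e(D,C)>0$, then $\ell(D)<\ell(C)$.

Add (3) over $C\cap I$ and subtract it over $C\cap O$. The $\lambda$ terms cancel, leaving

$$\Delta(C)=|C|\,\ell(C)-s\sum_D e(D,C)\,\ell(D).\tag{4}$$

At a fixed point this becomes

$$\Delta(C)=\chi(C)\,\ell(C)-\sum_{D\ne C}e(D,C)\,\ell(D).\tag{5}$$

**Lemma 3.2.** *Suppose a fixed point with estimate $y$ has a cluster $C$ with $\chi(C)\le0$. Then some feasible $x\ne y$ has $w\cdot x\ge w\cdot y$. The inequality is strict if $\chi(C)<0$.*

*Proof.* Put $z_C=1$. Taking the other clusters in decreasing order of level, put

$$z_D=\sum_{D'\ne D}e(D,D')\,z_{D'}.$$

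Then $z_D=0$ when $\ell(D)>\ell(C)$, so the sum on the right vanishes for $D=C$.

Obtain $x$ from $y$ by subtracting $\epsilon z_D$ on $D\cap I$ and adding $\epsilon z_D$ on $D\cap O$, for every $D$. On each $I$–$O$ edge the decrease is at least the increase. All other edges meeting $O$ have slack. So $x$ is feasible for small $\epsilon>0$. By (5),

$$\frac{w\cdot(y-x)}{\epsilon}=\sum_Dz_D\Delta(D)=\chi(C)\ell(C)+\sum_{D\ne C}(\chi(D)-1)\,z_D\,\ell(D)\le\chi(C)\ell(C).\qquad∎$$

Call a directed edge $u\to v$ *live* if $u\in I$, or if $u\in O$ and the edge is tight. A *live walk* is a non-backtracking walk along live edges.

**Lemma 3.3.** *If all clusters of a fixed point are trees, its live walks have fewer than $|V|$ edges. Two such fixed points with the same estimate agree on all $I$–$O$ edges, and so belong to the same class.*

*Proof.* Along a live walk the level never decreases, and it increases whenever the walk leaves a cluster. If the clusters are trees, no node is visited twice.

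Let $\gamma$ and $\gamma'$ be two such fixed points. For adjacent $i\in I$ and $j\in O$, put

$$\delta_{i\to j}=\gamma'_{i\to j}-\gamma_{i\to j},\qquad \delta_{j\to i}=\gamma_{j\to i}-\gamma'_{j\to i}.$$

Suppose $\delta_{u\to v}>0$. Then $u\to v$ is live for $\gamma$, because a positive message out of $O$ requires a tight edge. The update (1) is non-increasing in each incoming message, and messages into $O$ from outside $I$ vanish at both fixed points. Hence $\delta_{k\to u}>0$ for some $k\ne v$.

Repeating this step produces arbitrarily long live walks, which is impossible. So $\delta\le0$, and by symmetry $\delta=0$. ∎

## IV. Counting the Fixed Points

Define the *sign* of a class to be $(-1)^k$, where $k$ is the number of its clusters with $\chi<0$. Our main result is the following.

**Theorem 4.1.** *For every graph $G$ there is a finite union of hyperplanes such that, for all positive $w$ outside it, $\mathsf{LP}$ has a unique optimum $x^*$, there are finitely many classes, and:*

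1. *Exactly one class has estimate $x^*$. Its sign is $+1$.*
2. *For every $y\ne x^*$, equally many classes with estimate $y$ have sign $+1$ and sign $-1$.*

We call these weights *generic*. For them the classes are the connected components of the set of fixed points. A class solves $\mathsf{LP}$ if and only if no other class has its estimate. When $\mathsf{LP}$ is tight, as on bipartite graphs, the MWIS is the only estimate that occurs an odd number of times. On every graph,

$$\sum_{\text{classes}}\text{sign}\times\text{estimate}=x^*.$$

**Example 4.1.** Take $K_{3,3}$, with weight $1$ on one side $I$ and weight $p$ on the other side $O$. We list the classes that select $I$.

If $b=1$ on $I$, then $\lambda=0$ and $b=p-3$ on $O$. This is a fixed point exactly when $p\le2$.

Otherwise some $i\in I$ has $b_i<1$. Any such node has a tight edge, and so has the largest belief in $I$. It follows that $b$ equals a constant $\beta<1$ on $I$. Then $|b_j|=\max\{\beta,3\beta-p\}$ for every $j\in O$, so all edges are tight. Now $\chi=-3$, and (5) gives $\beta=p-1$. This class exists exactly when $1<p<2$; one may take $\lambda_{ij}=(2-p)/3$.

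So $I$ is selected once when it is optimal ($p\le1$), twice with opposite signs when $1<p<2$, and never when $p>2$. At $p=2$ the two classes merge. Some weights must therefore be excluded from the theorem.

### Proof of Theorem 4.1

Let $\Pi$ be Euclidean projection onto the cone $K=\{b: b_i+b_j\le0\text{ for }ij\in E\}$. The optimality conditions for this projection say that $b=\Pi z$ if and only if $z_i=b_i+\sum_{j\in N(i)}\lambda_{ij}$ for some $\lambda$ satisfying (2). With $A$ the adjacency matrix, define

$$F_s(z)=z+sA(\Pi z)_+ .$$

Then $z\mapsto\Pi z$ is a bijection from the solutions of $F_s(z)=w$ to the vectors $b$ that occur in solutions of (2)–(3). Its inverse is $b\mapsto w-sA(b)_+$. For $s=1$, the solutions therefore correspond to the classes.

The map $\Pi$ is continuous and piecewise linear. Cut $\mathbb R^V$ into open chambers by finitely many hyperplanes through $0$, so that on each chamber $\Pi$ is linear and each of $(\Pi z)_i$ and $(\Pi z)_i+(\Pi z)_j$ has constant sign, possibly zero. The definition of clusters makes sense for any $b\in K$, and the clusters of $\Pi z$ are constant on a chamber.

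We use two lemmas, proved below.

**Lemma 4.1.** *On each chamber $F_1$ is linear, with determinant $\prod_C\chi(C)/|C|$.*

**Lemma 4.2.** *Let $b^k$ occur in a solution of (2)–(3) with parameters $s^k,w^k$. Suppose that all $b^k$ have estimate $y$, that $w^k\to w$, and that $b^k$ converges to a vector with estimate $y'$. Then $w\cdot y=w\cdot y'$.*

We exclude the following weights:

- (a) those with $w\cdot y=w\cdot y'$ for two distinct $y,y'\in\{0,\frac12,1\}^V$;
- (b) the images under $F_1$ of the cutting hyperplanes, and of the chambers where $F_1$ is singular.

Both sets lie in finitely many hyperplanes. By (a) and Lemma 2.1, the optimum $x^*$ is unique. By (b), each solution of $F_1(z)=w$ lies in a nonsingular chamber. So there are finitely many solutions, and by Lemma 4.1 the Jacobian sign at each is the sign of its class.

Let $Z=\{(s,z)\in[0,1]\times\mathbb R^V:F_s(z)=w\}$. By (3) we have $b\le w$, so $z=w-sA(b)_+$ is bounded and $Z$ is compact. Split $Z$ into sets $Z_y$ according to the estimate. By Lemma 4.2 and (a), each $Z_y$ is closed. These finitely many compact sets have bounded open neighborhoods with disjoint closures. By Lemma 2.2, the degree of $F_s-w$ on the slice of each neighborhood does not depend on $s$.

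At $s=0$ the map $F_s$ is the identity, so there is one solution, of degree $1$. For this solution and any feasible $x$, (3) gives

$$w\cdot x=b\cdot x+\sum_{ij\in E}\lambda_{ij}(x_i+x_j)\le\sum_i(b_i)_++\sum_{ij\in E}\lambda_{ij}.$$

Equality holds when $x$ is the estimate of $b$, so that estimate is $x^*$. (This step parallels Fujishige's thresholding of the minimum-norm base [13].)

Comparing $s=0$ with $s=1$, we obtain

$$\sum_{\text{classes with estimate }y}\text{sign}=\begin{cases}1,&y=x^*,\\0,&y\ne x^*.\end{cases}$$

This proves Part 2, and shows that some class has estimate $x^*$. By Lemma 3.2, all clusters of any such class are trees. By Lemma 3.3, there is only one such class. ∎

*Proof of Lemma 4.1.* Fix a chamber, and let $L=\{v:v_i+v_j=0\text{ on all tight edges}\}$. On the chamber, $\Pi z\in L$ and $z-\Pi z\in L^\perp$. So $\Pi$ agrees there with the orthogonal projection $P$ onto $L$.

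The chamber is open, so its image spans $L$. Hence every vector of $L$ vanishes on $H$, and the vectors $u_C=\mathbf 1_{C\cap I}-\mathbf 1_{C\cap O}$ form an orthogonal basis of $L$.

On the chamber, $F_1$ is the linear map $M=\mathrm{Id}+A\,\mathrm{diag}(\mathbf 1_I)P$. Since $M$ is the identity on $L^\perp$, its determinant equals that of $PM$ restricted to $L$. We have

$$\langle u_C,Mu_D\rangle=|C|\,\mathbf 1_{\{C=D\}}-e(D,C).$$

With the clusters ordered by level, this matrix is triangular, with diagonal entries $\chi(C)$. Dividing row $C$ by $\|u_C\|^2=|C|$ gives the result. ∎

*Proof of Lemma 4.2.* Pass to a subsequence on which the clusters are constant. Then $y'$ differs from $y$ exactly on the clusters whose levels tend to zero, where it equals $\frac12$. So $w\cdot(y-y')$ is half the sum of $\Delta(C)$ over those clusters. By (4), each of them satisfies $|\Delta^k(C)|\le(|V|+|E|)\,\ell^k(C)\to0$. Hence $\Delta(C)=0$. ∎

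## V. Arbitrary Weights, and Stability

At $p=2$ in Example 4.1 the parity statement fails, but the remaining class still has a cluster with $\chi<0$. This form of the result needs no genericity.

**Theorem 5.1.** *Let $w$ be any positive weight vector, and let $y$ be the estimate of a fixed point. Then $y$ is an optimum of $\mathsf{LP}$ if and only if no fixed point with estimate $y$ has a cluster with $\chi<0$.*

The next theorem explains why running the algorithm does not usually reveal these fixed points. Call a fixed point *unstable* if it has a neighborhood that is left by orbits starting arbitrarily close to it.

**Theorem 5.2.** *Let $w$ be any positive weight vector.*

1. *If $\mathsf{LP}$ has a unique optimum $x^*$, exactly one class has estimate $x^*$. If $x^*$ is also integral, this class is a single point, and every orbit starting close enough reaches it within $|V|$ steps.*
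2. *Every fixed-point estimate that does not solve $\mathsf{LP}$ is the estimate of an unstable fixed point.*

So when the optimum is unique, an independent set returned by max-product solves $\mathsf{LP}$ exactly when no unstable fixed point also selects it.

### Proof of Theorem 5.1

One direction is Lemma 3.2. For the other, let $\gamma$ be a fixed point with beliefs $b$ and a suboptimal estimate $y$.

Let $B$ be the bipartite graph formed by the $I$–$O$ edges. Once the signs of the beliefs are prescribed, (2)–(3) splits into the same system for $B$ and the conditions

$$w_i=\sum_{j\in N(i)\cap H}\lambda_{ij},\qquad \lambda_{ij}\ge 0\qquad(i\in H).$$

These conditions imply $\sum_{i\in H}w_ix_i\le w(H)/2$ for every feasible $x$. So $y$ is already suboptimal on $B$, and we may assume $G=B$.

Choose generic weights $w^k\to w$, with $w^k>w$ on $I$ and $w^k<w$ on $O$. Run (1) from $\gamma$ with weights $w^k$. By induction, messages out of $I$ never decrease and messages out of $O$ never increase. They are bounded, so they converge to a fixed point. Its beliefs on $I$ are positive, so its estimate is $y$.

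For large $k$, $y$ is suboptimal for $w^k$. Theorem 4.1 then gives a fixed point $\gamma^k$ with estimate $y$ and sign $-1$. Pass to a subsequence on which $\gamma^k$ converges, the tight edges are constant, and the same cluster $D$ has least level. The limit is a fixed point for $w$.

We claim that $\ell^k(D)$ has a positive limit. Suppose instead that it tends to zero. Since $D$ has least level, all neighbors of $D\cap O$ lie in $D$, and (5) reads $\Delta^k(D)=\chi(D)\ell^k(D)$. Hence $\Delta(D)=0$. Our choice of $w^k$ gives $\Delta^k(D)>\Delta(D)$. So $\chi(D)>0$, and $D$ induces a tree in $B$.

Now take the signed sum over $D$ of the equations (3) for the original fixed point $\gamma$. This gives

$$\Delta(D)\ge\sum_{v\in D}|b_v|-\sum_{ij\in E(D)}\min\{|b_i|,|b_j|\}.$$

Root the tree and charge each edge to its endpoint farther from the root. The right side is then at least $|b_{\rm root}|>0$, a contradiction. (This is an instance of the tree optimality of [2].)

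Thus all levels stay bounded away from zero, and the limit has estimate $y$. Tight edges remain tight in the limit, so one of its clusters contains two independent cycles. ∎

### Proof of Theorem 5.2

*Part 1.* Take generic $w^k\to w$. For large $k$ their optimum is $x^*$. A subsequence of the corresponding fixed points converges, and by Lemma 4.2 the estimate of the limit is optimal, hence equal to $x^*$. Lemmas 3.2 and 3.3 show that its class is the only one. If $H$ is empty, Lemma 3.3 also shows that this class is a single point $\gamma$.

Suppose $H$ is empty. On an edge $u\to v$ that is not live, the argument of $(\cdot)_+$ in (1) equals $b_u+(b_v)_+<0$ at $\gamma$. So for an orbit starting close enough, these messages are zero at times $1,\dots,|V|$. A deviation from $\gamma$ at time $|V|$ would trace back along a live walk with $|V|$ edges. There is no such walk.

*Part 2.* By Theorem 5.1, take a fixed point $\gamma$ with the given estimate and a cluster $C$ with $\chi(C)<0$. Add $\epsilon$ to every message from $C\cap O$ to $C\cap I$. Let $\delta^t$ record, at time $t$, the increase of each $O\to I$ message and the decrease of each $I\to O$ message, relative to $\gamma$.

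While the orbit stays in a small fixed neighborhood of $\gamma$, messages from $O$ to $O\cup H$ stay zero, and so messages out of $H$ do not move. Monotonicity gives $\delta^t\ge0$. On the tight edges of $C$ the update is linear: its argument is positive for senders in $I$, and at least $\lambda_{uv}\ge0$ for senders in $O$. On these edges, therefore,

$$\delta^{t+1}_{u\to v}=\sum_{k\ne v}\delta^t_{k\to u}.$$

So $\|\delta^t\|_1$ is at least $\epsilon$ times the number of non-backtracking walks in $C$ that start in $O$ and have $t+1$ edges. This number is unbounded, because $C$ has two independent cycles. The orbit must leave the neighborhood. ∎

## VI. General MAP Estimation

Consider finitely many variables $x_i$ with finite domains, and an energy $\sum_a\theta_a(x_a)$ to be minimized. Each factor $a$ has a nonempty scope of $|a|$ variables, and scopes may repeat. Variable $i$ lies in $d_i\ge1$ factors.

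The *local polytope* consists of the families $\mu=(\mu_i,\mu_a)$ of distributions in which $\mu_a$ has marginal $\mu_i$ for each $i\in a$. The LP minimizes $\langle\theta,\mu\rangle=\sum_a\langle\theta_a,\mu_a\rangle$ over this polytope. Each assignment is a vertex, and an assignment that solves the LP is a MAP assignment.

In this section $\theta$ is *generic* if its entries are real numbers that are linearly independent over $\mathbb Q$. Almost every $\theta$ is generic. Distinct vertices then have distinct costs, and we write $v^*$ for the optimal one.

Messages $m_{ai}$ are functions of $x_i$, taken modulo additive constants. For $T\ge0$ and $0<\rho\le1$, define

$$b_i=\rho\sum_{a\ni i}m_{ai},\qquad n_{ia}=b_i-m_{ai},\qquad b_a(u)=\theta_a(u)+\sum_{i\in a}n_{ia}(u_i),$$

$$\Phi_{T,\rho}(m)_{ai}(\sigma)=-T\log\sum_{u:\,u_i=\sigma}\exp\Big(-\frac1T\Big[\theta_a(u)+\sum_{j\in a\setminus i}n_{ja}(u_j)\Big]\Big).$$

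At $T=0$ the last expression means the minimum of the bracket. Thus $\Phi_{0,1}$ is max-product, and $\Phi_{T,1}$ is sum-product at temperature $T$. A max-product fixed point *has estimate $x$* if $x_i$ is the unique minimizer of $b_i$ for every $i$.

For $T>0$, put $\mu_i\propto e^{-b_i/T}$ and $\mu_a\propto e^{-b_a/T}$. Fix $0<r<\frac12$ such that the closed sup-norm balls of radius $r$ around the vertices are disjoint. We say that $m$ is *near* a vertex $v$ if $\|\mu-v\|_\infty<r$.

The oscillation of $\Phi_{T,\rho}(m)_{ai}$ is at most that of $\theta_a$. So all these maps take values in one compact set. Fix an open ball around $0$ containing it. The *index at $v$* is the degree of $m-\Phi_{T,1}(m)$ on the part of this ball that is near $v$.

**Theorem 6.1.** *Let $\theta$ be generic. If an assignment $x\ne v^*$ is the estimate of a max-product fixed point, then it is the estimate of two fixed points with different beliefs. In particular, a fixed point that is alone with its estimate gives the MAP assignment.*

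**Theorem 6.2.** *Let $\theta$ be generic. For all sufficiently small $T>0$:*

1. *Every sum-product fixed point is near a vertex. The index is $1$ at $v^*$ and $0$ at every other vertex.*
2. *An assignment $x$ equals $v^*$ if and only if exactly one sum-product fixed point is near $x$.*

Summing Part 1 over the vertices gives the total index one of [7], [8]. When the fixed points are nondegenerate, Part 1 implies that each suboptimal vertex has an even number of them nearby.

The converse of Theorem 6.1 fails in general.

**Example 6.1.** Take two variables $i,j$ with values in $\{0,1,2,3\}$, and four factors on this pair. Let $R_0=\{(1,1),(2,2),(3,3)\}$. For $k=1,2,3$, let $R_k$ consist of the pairs of nonzero values in which exactly one entry is $k$. Let $\theta_a$ be $0$ at $(0,0)$, $-2$ on $R_a$, and $7$ elsewhere.

Suppose $\mu_i$ and $\mu_j$ together put mass $p$ on nonzero values. The four factors put total mass at least $2p$ off $(0,0)$, and at most $3p/2$ on their sets $R_a$. The cost is thus at least $p/2$, so $(0,0)$ is the unique LP optimum.

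Set every message to $0$ at the value $0$ and to $c>0$ elsewhere. Max-product acts by $c\mapsto\min\{7,3c-2\}$. Both $c=1$ and $c=7$ are fixed points with estimate $(0,0)$.

Both survive small perturbations of $\theta$. Near $c=7$ the update is constant. Near $c=1$ it suffices to solve the linear equations $b_i=b_j=4$ on nonzero values and $b_a=4$ on $R_a$, with all quantities normalized to vanish at zero. A dependency among these equations would give signed measures on the $R_a$ with common marginals $\xi_i,\xi_j$, of total mass $q$. Then $\xi_i=\xi_j$ and $\xi_i(k)+\xi_j(k)=q$ for $k=1,2,3$, which forces the marginals to vanish. Each $R_a$ is a forest when viewed as a bipartite graph, so the measures vanish too. The equations are therefore independent.

### Proofs of Theorems 6.1 and 6.2

If $\xi$ is the difference of two points of the local polytope, the definitions give the usual reparametrization identity (cf. [3], [4]):

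$$\langle\theta,\xi\rangle=\sum_a\langle b_a,\xi_a\rangle+\sum_i(\rho^{-1}-d_i)\langle b_i,\xi_i\rangle.\tag{6}$$

At a fixed point with $T>0$, the family $\mu$ is a strictly positive point of the local polytope, and $b=-T\log\mu$ up to constants.

*Proof of Theorem 6.2, Part 1.* Let $\rho_0=1/\max_i d_i$. We claim that for small $T$, all fixed points for all $\rho\in[\rho_0,1]$ are near vertices. Otherwise there are fixed points with $T\to0$ whose $\mu$ converges to a point that is not a vertex. The smallest face containing this point has two distinct vertices $v,v'$. On their supports, $T\log\mu\to0$. So (6) gives $\langle\theta,v-v'\rangle=0$, contrary to genericity.

By Lemma 2.2, we may therefore compute each index at $\rho=\rho_0$. There, as in [4], [14], identity (6) says that $\mu$ is a stationary point of

$$\langle\theta,\mu\rangle-T\sum_aS(\mu_a)-T\sum_i(\rho_0^{-1}-d_i)S(\mu_i),$$

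where $S$ is entropy. This function is strictly convex, and its minimizer tends to $v^*$ as $T\to0$. So all fixed points at $\rho_0$ are near $v^*$. Their total degree is $1$, by the homotopy $m-\tau\Phi_{T,\rho_0}(m)$, $\tau\in[0,1]$, on the fixed ball. ∎

The remaining claims follow from three lemmas, proved afterwards.

**Lemma 6.1.** *A limit, as $T\to0$, of sum-product fixed points near an assignment $x$ is a max-product fixed point with estimate $x$.*

**Lemma 6.2.** *Suppose some max-product fixed point has estimate $x$, and normalize messages by $m_{ai}(x_i)=0$. Then there is a coordinatewise greatest fixed point $\bar m$ with estimate $x$. Each of its factor beliefs is uniquely minimized at $x_a$. The map $m-\Phi_{0,1}(m)$ has degree $1$ on every small ball around $\bar m$.*

**Lemma 6.3.** *If $v^*$ is an assignment, then for small $T$ at most one sum-product fixed point is near it.*

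Let $x\ne v^*$ be the estimate of a max-product fixed point, and let $U$ be a small open ball around $\bar m$. For small $T$, every point of $\overline U$ is near $x$. Since $\Phi_{T,1}\to\Phi_{0,1}$ uniformly, the sum-product degree on $U$ is $1$. But the index at $x$ is $0$. So there is a sum-product fixed point in $U$, and another one near $x$ outside $U$.

By Lemma 6.1, a limit of the latter points is a max-product fixed point $m\ne\bar m$ with estimate $x$. Since $m\le\bar m$, some node belief differs. This proves Theorem 6.1.

We have also shown that such an $x$ has at least two sum-product fixed points nearby. An assignment that is not a max-product estimate has none for small $T$, by Lemma 6.1 and compactness. An optimal assignment has exactly one, by Part 1 and Lemma 6.3. This proves Part 2 of Theorem 6.2. ∎

*Proof of Lemma 6.1.* The limit is a fixed point by uniform convergence. Normalize each of its beliefs to have minimum zero, so that $-T\log\mu\to b$.

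Write $\mu=\sum_v\alpha_vv$ as a convex combination of vertices. Pass to a subsequence on which each $-T\log\alpha_v$ has a limit $\ell_v\in[0,\infty]$. For every coordinate $e$, we get $b_e=\min\{\ell_v:v_e>0\}$. So the zero set of $b$ is the union of the supports of the vertices with $\ell_v=0$.

This set contains the support of $x$, where $\mu>\frac12$. By (6), all vertices supported in it have equal cost. By genericity, $x$ is the only one. Hence $b$ vanishes exactly on the support of $x$. ∎

*Proof of Lemma 6.2.* Relabel the values so that $x=0$, and subtract $\theta_a(0)$ from $\theta_a$. The entries $\theta_a(u)$ with $u\ne0$ remain independent over $\mathbb Q$. On the coordinates with $\sigma\ne0$, define

$$\Psi(m)_{ai}(\sigma)=\min_{u:\,u_i=\sigma}\Big[\theta_a(u)+\sum_{j\in a\setminus i}\ \sum_{c\ni j,\ c\ne a}m_{cj}(u_j)\Big].$$

Then $\Phi_{0,1}(m)=\Psi(m)$ whenever all $b_a\ge0$. At a fixed point, the min-marginals of $b_a$ are the $b_i$ up to constants. If the estimate is $0$, each $b_a$ is therefore uniquely minimized at $0$, and so $m=\Psi(m)$.

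The map $\Psi$ is continuous and monotone. It is bounded above by a constant vector, as we see by taking $u_j=0$ for $j\ne i$. The iterates from that vector decrease, and they stay above every $m$ with $m\le\Psi(m)$. Let $\bar m$ be their limit. Beliefs are monotone in the messages, so those of $\bar m$ are positive off $0$. Thus $\Phi_{0,1}=\Psi$ near $\bar m$, and $\bar m$ is the greatest fixed point with estimate $0$.

The normalized potentials for which $m\le\Psi(m)$ is solvable form a rational polyhedral cone. By genericity, $\theta$ lies in its interior. Lowering all its entries slightly, we obtain a vector $m'$ with $m'<\Psi(m')$ in every coordinate. Put $\delta=\bar m-m'\ge0$.

Take a coordinate $e$ and a configuration attaining the minimum in $\Psi(\bar m)_e$. Comparing its values at $\bar m$ and $m'$ gives $\delta_e>\sum_f\delta_f$, summed over the message coordinates that it uses. So near $\bar m$, the function $\Psi_e$ depends only on coordinates $f$ with $\delta_f<\delta_e$.

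By induction on $\delta_e$, the equation $m-\bar m=\tau(\Psi(m)-\bar m)$ has only the solution $\bar m$ in a small ball, for every $\tau\in[0,1]$. The degree is therefore $1$. ∎

*Proof of Lemma 6.3.* Relabel so that $v^*=0$. This assignment stays optimal if we slightly lower every $\theta_a(u)$ with $u\ne0$. LP duality then gives functions $\phi_{ai}$, with $\sum_{a\ni i}\phi_{ai}=0$, such that each $\theta_a-\sum_{i\in a}\phi_{ai}$ is uniquely minimized at $0$.

Replacing $\theta_a$ by this function, and $m$ by $m-\phi$, preserves beliefs and fixed points. So we may assume that $\theta_a(0)=0$ and $\theta_a(u)\ge|a|\eta$ for $u\ne0$, for some $\eta>0$.

Take a fixed point near $0$, normalized by $m_{ai}(0)=0$. Since $r<\frac12$, all its beliefs are nonnegative. We first show that its messages are nonnegative as well. We use two inequalities:

$$\sum_{i\in a:\,u_i\ne0}\big(\eta+n_{ia}(u_i)-b_a(u)\big)_+\le\sum_{i\in a}\big(-n_{ia}(u_i)\big)_+,\tag{7}$$

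$$\sum_{a\ni i}\big(-n_{ia}(\sigma)\big)_+\le\sum_{a\ni i}\big(-m_{ai}(\sigma)\big)_+.\tag{8}$$

In each case let $J$ index the positive terms on the left; we may assume that it is nonempty. Since $b_a(u)\ge0$, the left side of (7) is at most

$$|J|\eta+\sum_{i\in J}n_{ia}(u_i)-b_a(u)=|J|\eta-\theta_a(u)-\sum_{i\in a\setminus J}n_{ia}(u_i).$$

This proves (7). Similarly, the left side of (8) is at most $\sum_{a\in J}m_{ai}(\sigma)-b_i(\sigma)=-\sum_{a\notin J}m_{ai}(\sigma)$, which proves (8).

Let $Q$ bound the number of configurations of a factor. Since $\mu_a(0)\le\mu_i(0)$,

$$\mathbb E_{\mu_a}[\,b_a(u)\mid u_i=\sigma\,]-b_i(\sigma)=T\,S\big(\mu_a(\cdot\mid u_i=\sigma)\big)+T\log\frac{\mu_a(0)}{\mu_i(0)}\le T\log Q.$$

Take $T$ so small that $\eta'=\eta-T\log Q>0$. Average (7) under $\mu_a$, apply Jensen's inequality conditionally on $u_i$, sum over $a$, and use (8). This gives

$$\sum_{a,\ i\in a,\ \sigma\ne0}\mu_i(\sigma)\Big[\big(\eta'-m_{ai}(\sigma)\big)_+-\big(-m_{ai}(\sigma)\big)_+\Big]\le0.$$

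Each $\mu_i(\sigma)$ is positive and each bracket is nonnegative. So every bracket vanishes, which means that $m_{ai}(\sigma)\ge\eta'$ for all $\sigma\ne0$.

Thus every fixed point near $0$ lies in the unit cube in the coordinates $e^{-m_{ai}(\sigma)/T}$. In these coordinates each update has the form $P/(1+P')$. Here $P$ and $P'$ are polynomials with a fixed set of monomials and nonnegative coefficients of size $O(e^{-\eta/T})$. For small $T$ the update has Lipschitz constant less than one on the cube, so it has at most one fixed point there. ∎

## VII. Discussion

An individual fixed point of max-product may solve the LP for the wrong weights. Counted with signs, the fixed points solve it for the right ones. The count detects LP optimality rather than integer optimality: for generic weights with an integrality gap, the MWIS itself occurs an even number of times.

These results are structural, and we do not propose enumerating fixed points as a way to solve the LP. It would be useful to have a local algorithm that moves from a wrong stable fixed point to an unstable one with the same estimate. Lemma 3.2 would turn such an algorithm into a distributed improvement step.

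Section VI assumes finite potentials and gives no explicit temperature threshold. Extending it to hard constraints, such as parity checks, remains open.
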